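# The smoothness margin that deterministic first-order methods need to halve Nesterov's bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\phi+h$, where $h$ is closed and convex, and $\phi$ is convex with $L$-Lipschitz gradient only on a convex set containing the $\delta$-neighborhood of $\operatorname{dom}h$. Let $R$ bound the initial distance to a solution. For every $\delta\ge0$, accelerated methods such as the adaptive method of Monteiro, Ortiz and Svaiter have error at most $2LR^2/N^2$ after $N$ iterations. We show that deterministic methods, in spaces of unrestricted dimension, can asymptotically replace the constant 2 by the optimal constant 1 if and only if $\delta N^{3/2}/R\to\infty$. More precisely, their best constant is $1+\Theta(\min\{1,R/(\delta N^{3/2})\})+O(\log N/N)$.

## 1 Introduction

Nesterov's accelerated method [11, 12] and its composite variants [1, 2] reach an error of $2LR^2/N^2$ with $N$ gradient evaluations. Monteiro, Ortiz and Svaiter [9] keep this bound while choosing the acceleration parameters greedily. In their first example, the smooth term needs to be convex and smooth only on a closed convex set $\Omega$ containing the domain of the nonsmooth term $h$.

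When $\Omega$ is the whole space, the best possible improvement is known. The optimized gradient method [5, 8] and its composite version OptISTA [7] halve the bound, and Drori [3] proved that the resulting leading constant is optimal. The analyses of these methods rely on an inequality that can fail when $\Omega$ is a proper subset. Drori [4] exhibited this failure and showed that the inequality survives for two points whose distance is smaller than their distance to the boundary. He also asked whether the complexity changes on restricted domains.

*This paper determines the order of the margin $\delta$ between $\operatorname{dom}h$ and the boundary of $\Omega$ that deterministic methods need in order to halve the bound of [9].* Let $\mathcal E_N$ be the smallest worst-case error of a deterministic method making $N\ge2$ oracle calls, with no restriction on the dimension. We prove that, for absolute constants $c,C>0$,

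$$
1+c\min\Big\{1,\frac{R}{\delta N^{3/2}}\Big\}-C\,\frac{\log N}{N}\ \le\ \frac{N^2\mathcal E_N}{LR^2}\ \le\ 1+\min\Big\{1,\frac{51R}{\delta N^{3/2}}\Big\}. \tag{1}
$$

Thus, any fixed positive margin restores the full factor two asymptotically, even if the smooth term has no convex $L$-smooth extension to the whole space. No margin of order $RN^{-3/2}$ does so, however large its constant.

Section 2 gives a safeguarded method that yields the upper bound. Section 3 constructs a convex function that is smooth on a cone and is slightly harder to minimize than the classical worst-case functions. Section 4 combines copies of it to prove the lower bound.

### 1.1 Notation

The space $\mathcal X$ is a finite-dimensional real inner product space, and gradients refer to its inner product. Its closed unit ball is $\mathbb B$. The $j$-th coordinate vector of $\mathbb R^n$ is $e_j$. We use the convention $1/0=\infty$. All constants hidden in $O(\cdot)$ are absolute.

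## 2 A safeguarded accelerated method for problems with a margin

Our problem is

$$
f_*:=\min\{f(x):=\phi(x)+h(x):x\in\operatorname{dom}h\}, \tag{2}
$$

under the following conditions, where $L>0$ and $\delta\ge0$:

**H.1)** $\phi$ is convex and differentiable on a closed convex set $\Omega\subseteq\mathcal X$, and $\nabla\phi$ is $L$-Lipschitz on $\Omega$;

**H.2)** $h$ is proper, closed and convex, and $\operatorname{dom}h+\delta\mathbb B\subseteq\Omega$;

**H.3)** problem (2) has a solution.

A point $u_0\in\operatorname{dom}h$ is given. We write $x_*$ for the solution nearest to $u_0$, and $d_0:=\|x_*-u_0\|$.

**Safeguarded accelerated (SA) method**

0) Set $x_0=y_0=u_0$, $A_0=0$, $t_0=0$ and $k=0$;

1) let $a_k>0$ solve $a_k^2=a_k+(1+t_k)A_k$, and set
$$
\tilde x_k=\frac{A_ky_k+a_kx_k}{A_k+a_k},\qquad \ell_k=\phi(\tilde x_k)+\langle\nabla\phi(\tilde x_k),\cdot-\tilde x_k\rangle,
$$
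$$
g_k=\ell_k+h,\qquad Q_k=\ell_k+\frac L2\|\cdot-\tilde x_k\|^2;
$$

2) compute
$$
z_k=\operatorname{argmin}\Big\{a_kg_k(u)+\frac L2\|u-x_k\|^2\Big\},\qquad v_k=y_k-\frac{z_k-x_k}{a_k};
$$

3) if $t_k=0$ or $\ell_k(v_k)\le Q_{k-1}(v_k)$, **accept**: set $t_{k+1}=1$ and
$$
A_{k+1}=A_k+a_k,\qquad x_{k+1}=z_k,\qquad y_{k+1}=\tilde x_k+\frac{z_k-x_k}{a_k};
$$

4) otherwise, **reject**: set $t_{k+1}=0$, $A_{k+1}=A_k+a_k/3$ and
$$
x_{k+1}=\operatorname{argmin}\Big\{\frac{a_k}3g_k(u)+\frac L2\|u-x_k\|^2\Big\},\qquad y_{k+1}=\frac{A_ky_k+(a_k/3)x_{k+1}}{A_{k+1}};
$$

5) increase $k$ by one and return to step 1.

**end**

Three comments are in order. First, an iteration evaluates $(\phi,\nabla\phi)$ once, at a point of $\operatorname{dom}h$, and computes at most two resolvents of $h$. The method does not use $\Omega$, $\delta$, $d_0$ or the number of iterations.

Second, if $h=0$ and nothing is rejected, this is a simplified optimized gradient method (compare [8, 13]). The coupling of a long resolvent step with a short step for $y_k$ follows [7]; see also [15]. What we add is the safeguard and its analysis.

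Third, $\ell_k\le\phi\le Q_{k-1}$ on $\Omega$, so a rejection implies $v_k\notin\Omega$. Lemma 2.2 below shows that $y_k\in\operatorname{dom}h$. Hence

$$
\|z_k-x_k\|>a_k\delta\quad\text{at every rejected iteration.} \tag{3}
$$

In the proofs of this section, we divide $f$ by $L$ and assume that $L=1$. We begin with two standard facts.

**Lemma 2.1.** *Let $g$ be proper, closed and convex. For $b>0$, let $z(b)$ minimize $bg+\|\cdot-x\|^2/2$. Then:*

*a) $bg(z(b))+\frac12\|z(b)-x\|^2\le bg(u)+\frac12\|u-x\|^2-\frac12\|u-z(b)\|^2$ for all $u$;*

*b) $\|z(b)-x\|\le3\|z(b/3)-x\|$.*

*Proof.* Strong convexity gives a). Put $s=z(b)-x$ and $s'=z(b/3)-x$. Monotonicity of $\partial g$ gives $\langle3s'-s,s-s'\rangle\ge0$. Hence $\|s\|^2+3\|s'\|^2\le4\|s\|\|s'\|$, which implies b). $\square$

The next result shows that every rejection tightens the usual estimate. Define

$$
\sigma_k:=\frac16\sum_{i<k,\ i\text{ rejected}}\|x_{i+1}-x_i\|^2,\qquad
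\Theta_k:=A_kf_*+\frac{d_0^2}2-\frac12\|x_k-x_*\|^2-\sigma_k .
$$

**Lemma 2.2.** *For every $k\ge0$:*

*a) $x_k,y_k\in\operatorname{dom}h$ and $A_kf(y_k)\le\Theta_k$;*

*b) if $t_k=1$, then $A_k[Q_{k-1}(y_k)+h(y_k)]\le\Theta_k$ and $-\nabla Q_{k-1}(y_k)\in\partial h(x_k)$.*

*Proof.* Both statements hold for $k=0$. Assume them for $k$. We drop the index $k$ and write $+$ for $k+1$. Since $\tilde x\in\operatorname{dom}h$, we have $g\le f$.

Suppose that the iteration is accepted, and put $s=z-x$ and $\beta=t/a$. We claim that

$$
A\Big[g(y)+\beta g(x)-\beta g(z)-\frac{\beta^2}2\|s\|^2\Big]\le\Theta. \tag{4}
$$

For $t=0$, this follows from a). For $t=1$, the test in step 3 and the inclusion in b) give

$$
\ell(y-\beta s)\le Q_{k-1}(y)-\beta\langle\nabla Q_{k-1}(y),s\rangle+\frac{\beta^2}2\|s\|^2
\le Q_{k-1}(y)+\beta[h(z)-h(x)]+\frac{\beta^2}2\|s\|^2 .
$$

So the bracket in (4) is at most $Q_{k-1}(y)+h(y)$, and (4) follows from b).

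Lemma 2.1(a) with $u=x_*$ gives $ag(z)+\|s\|^2/2\le\Theta_+-\Theta$. The equation defining $a$ gives $a-A\beta=A_+/a$ and $1-A\beta^2=A_+/a^2$. Therefore

$$
A_+y_+=Ay+A\beta x+(a-A\beta)z,
$$

with nonnegative coefficients that sum to $A_+$. In particular, $y_+\in\operatorname{dom}h$. Adding the inequality from Lemma 2.1(a) to (4) and using the convexity of $g$, we obtain

$$
\Theta_+\ge A_+\Big[g(y_+)+\frac{\|s\|^2}{2a^2}\Big]=A_+[Q(y_+)+h(y_+)]\ge A_+f(y_+).
$$

The optimality condition for $z$ reads $-\nabla Q(y_+)=-\nabla\ell-s/a\in\partial h(z)$. Thus a) and b) hold for $k+1$.

Suppose instead that the iteration is rejected, so that only a) needs proof. Clearly $x_+,y_+\in\operatorname{dom}h$. Put $s'=x_+-x$, $\theta=a/(A+a)$ and $p=(1-\theta)y+\theta x_+=\tilde x+\theta s'$. Then

$$
f(p)\le g(p)+\frac{\theta^2}2\|s'\|^2\le(1-\theta)f(y)+\theta g(x_+)+\frac{\theta^2}2\|s'\|^2 .
$$

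Since $A_+y_+=\frac{A+a}3p+\frac{2A}3y$ and $a^2\le2(A+a)$, it follows that

$$
A_+f(y_+)\le Af(y)+\frac a3g(x_+)+\frac13\|s'\|^2 .
$$

By a) and Lemma 2.1(a), the right-hand side is at most $\Theta_+$. $\square$

**Theorem 2.3.** *Under H.1–H.3, the SA method satisfies, for every $N\ge1$,*

$$
f(y_N)-f_*\le\frac{Ld_0^2}{N^2}\min\Big\{4,\ 1+\frac{51\,d_0}{\delta N^{3/2}}\Big\}.
$$

*Proof.* Let $r_k=\sqrt{2A_k}$, and let $m_k$ be the number of rejections in the first $k$ iterations. At an accepted iteration, $r_{k+1}-r_k=2a_k/(r_k+r_{k+1})$. There are three cases.

- If the iteration is accepted and $t_k=1$, then $a_k^2=(r_k^2+r_{k+1}^2)/2$, so $r_{k+1}-r_k\ge1$.
- If $t_k=0$, then $a_k=r_{k+1}/\sqrt2$, so $r_{k+1}-r_k\ge2/3$.
- If the iteration is rejected, the first case and the concavity of the square root give $r_{k+1}-r_k\ge1/3$.

We have $r_1=\sqrt2$, and every later iteration with $t_k=0$ follows a rejection. Hence $r_k\ge k-m_k$.

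Every rejection follows an acceptance. Thus $m:=m_N\le N/2$, and the $i$-th rejection occurs at an index $k\ge2i-1$, where $a_k\ge r_k\ge i$. By (3) and Lemma 2.1(b),

$$
\sigma_N\ge\frac{\delta^2}{54}\sum_{i=1}^m i^2\ge\frac{\delta^2m^3}{162}.
$$

Put $\theta=m/N$. Lemma 2.2(a) and the inequalities $1\le(1-\theta)^{-2}\le1+6\theta$ on $[0,1/2]$ give

$$
f(y_N)-f_*\le\frac{d_0^2-\delta^2m^3/81}{(N-m)^2}\le\frac1{N^2}\Big[d_0^2+6\theta d_0^2-\frac{\delta^2N^3\theta^3}{81}\Big].
$$

The bracket is at most $4d_0^2$. For $\delta>0$, its maximum over $\theta\ge0$ is $d_0^2+4\sqrt{162}\,d_0^3/(\delta N^{3/2})$, and $4\sqrt{162}<51$. $\square$

If $t_k$ is instead kept equal to 0, the same proof gives $r_N\ge N/\sqrt2$, and hence the classical bound $2Ld_0^2/N^2$.

The greedy rule of [9] does not give the improvement of Theorem 2.3, whatever the margin. To see this, we adapt the linear example of [14]. Take $\phi(x)=-x$ on $\Omega=\mathbb R$, and let $h$ be the indicator function of $[0,R]$. Run the method of [9] with $L=\tau=1$, $u_0=y_0=A_0=0$ and $y_{k+1}=\tilde y_{k+1}$, in the notation of that paper. While the constraint is inactive, every affine minorant equals $\phi$, so

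$$
x_k=A_k=2y_k,\qquad A_{k+1}=A_k+\frac{3+\sqrt{1+4A_k}}2 .
$$

Thus $A_k\sim k^2/4$. For $R=A_N$, the error is $R^2/(2A_N)\sim2R^2/N^2$.

## 3 A hard convex function on a cone

Classical lower bounds smooth a maximum of affine functions $b_j-x_j$, so that each query reveals one new coordinate [3, 6, 10]. In suitable units, each query lowers the level $b_j$ by one and uses one unit of the squared distance to the solution. We now reduce the sum of these two costs below 2. As in the planar example of [4], this uses the boundary of the domain.

Fix $n$ and a set $J\subseteq\{1,\dots,n-1\}$. Put

$$
(\rho_j,\Delta_j)=\begin{cases}(1,\ 0.978),&j\in J,\\ (2/3,\ 1.3),&j\notin J,\end{cases}\qquad b_1=-1,\qquad b_{j+1}=b_j-\Delta_j .
$$

Give $\mathbb R^n$ the inner product $\sum_j\rho_jx_jx'_j$. Let $\mathcal K=\{x:x_1\ge\dots\ge x_n\ge0\}$, and let $\mathcal P$ be the set of probability vectors in $\mathbb R^n$. For $\pi\ge0$, write $\Pi_j=\pi_1+\dots+\pi_j$, with $\Pi_0=0$. For $j\in J$, define

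$$
p_j(x)=b_j+0.0225-x_j,\qquad q_j(x)=\frac{x_j-0.8x_{j+1}-0.45}{20},\qquad \zeta_j(\pi)=\min\{\pi_j,\Pi_{j-1}\}.
$$

For $j\notin J$, define $p_j(x)=b_j-x_j$ and $q_j=\zeta_j=0$. Also set $\zeta_0=0$. Note that

$$
(p_j+q_j)(x)=b_j-0.95x_j-0.04x_{j+1}\qquad(j\in J). \tag{5}
$$

Let $\Lambda(x,\pi)=\sum_j[\pi_jp_j(x)+\zeta_j(\pi)q_j(x)]$. Its gradient in $x$ is $-w(\pi)$, where

$$
\rho_jw_j=\pi_j-0.05\zeta_j+0.04\zeta_{j-1}.
$$

For $\pi\in\mathcal P$, this formula gives

$$
0.95\pi_j\le\rho_jw_j\le\Pi_j,\qquad \sum_j\rho_jw_j\le1,\qquad\|w\|^2\le\frac32. \tag{6}
$$

The function of interest is

$$
\psi_J(x):=\max_{\pi\in\mathcal P}\Phi(x,\pi),\qquad\Phi(x,\pi):=\Lambda(x,\pi)-\frac12\|w(\pi)\|^2 .
$$

It is convex and $\sqrt{3/2}$-Lipschitz on $\mathbb R^n$. Its smoothness requires an argument, because $\Phi(x,\cdot)$ need not be concave.

Throughout this section, $y:=x+w(\pi)$. The one-sided derivative of $\Phi(x,\cdot)$ at $\pi$ in a direction $\dot\pi$ is

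$$
\sum_j[\dot\pi_jp_j(y)+\dot\zeta_jq_j(y)], \tag{7}
$$

where $\dot\zeta_j$ is the corresponding derivative of $\zeta_j$. We call $\pi\in\mathcal P$ *stationary* at $x$ if (7) is nonpositive for all feasible directions. Every maximizer is stationary.

For $j\in J$, write $D_j:=y_j-0.8y_{j+1}=U_j+V_j$, where

$$
U_j=x_j-0.8x_{j+1}-\frac{0.8}{\rho_{j+1}}(\pi_{j+1}-0.05\zeta_{j+1}),\qquad V_j=w_j-\frac{0.032}{\rho_{j+1}}\zeta_j .
$$

The function $U_j$ is concave in $(x,\pi)$, and $0.9\pi_j\le V_j\le\Pi_j$. Hence the condition

$$
U_j\ge0.45(1-\Pi_j) \tag{8}
$$

defines a convex set of pairs $(x,\pi)$. Since $\pi_j\ge\Pi_{j-1}$ implies $V_j\ge0.45\Pi_j$, condition (8) also gives

$$
q_j(y)\ge-0.0225,\qquad\text{and}\qquad q_j(y)\ge0\ \text{ if }\ \pi_j\ge\Pi_{j-1}. \tag{9}
$$

The following result locates the stationary points.

**Lemma 3.1.** *Let $\pi$ be stationary at $x\in\mathcal K$. For every $j$:*

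*a) if $\Pi_j<1$, then $y_j\ge1$ when $j\in J$, and $y_j\ge1.3$ when $j\notin J$;*

*b) if $j\in J$, then (8) holds.*

*Proof.* Note that $y\ge0$. We use backward induction on $j$, and put $\nu=1-\Pi_j$. If $\nu=0$, then a) is vacuous, and for $j\in J$ we have $U_j=x_j-0.8x_{j+1}\ge0$.

Let $\nu>0$, and let $i$ be the first index after $j$ with $\pi_i>0$. In the feasible direction $e_j-e_i$, only $\zeta_j$ and $\zeta_i$ can change, and $\dot\zeta_j\in\{0,1\}$. If $i\in J$, then either $\dot\zeta_i=-1$, or $\dot\zeta_i=1$ and $\pi_i>\Pi_{i-1}$. In the latter case, $q_i(y)\ge0$ by induction and (9). So $\dot\zeta_iq_i(y)\ge-q_i(y)$ in all cases. Stationarity and (5) yield

$$
p_j(y)+\min\{0,q_j(y)\}\le(p_i+q_i)(y)\le b_i-0.95y_i .
$$

For $j\notin J$, this gives $y_j\ge b_j-b_i\ge1.3$. For $j\in J$, it becomes

$$
y_j-0.95y_i\ge b_j-b_i+\min\{0.45,D_j\}/20. \tag{10}
$$

If $i=j+1$, then (10) gives $D_j\ge0.978+\min\{0.45,D_j\}/20$, which forces $D_j\ge1$. Hence $y_j\ge1$ and $U_j\ge1-\Pi_j$.

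If $i\ge j+2$, then $\pi_{j+1}=0$, so $U_j\ge x_j/5$ and $D_j\ge0$. Moreover, $y_i\ge0.95\nu$. This follows from a) at the index $i$ if $\Pi_i<1$, and from (6) if $\Pi_i=1$, since then $\pi_i=\nu$. Now (10) gives $y_j\ge1.95+0.9\nu$, which proves a). By (6),

$$
x_j\ge y_j-\Pi_j\ge0.95+1.9\nu\ge2.85\nu .
$$

Thus $U_j\ge0.57\nu$, which proves b). $\square$

**Proposition 3.2.** *Let $\pi$ be stationary at $x\in\mathcal K$. Then $\pi$ maximizes $\Phi(x,\cdot)$, and $\psi_J$ is differentiable at $x$ with gradient $-w(\pi)$. This gradient is 1-Lipschitz on $\mathcal K$, and*

$$
b_n-x_n-\frac34\le\psi_J(x)\le-0.99\,x_n\qquad(x\in\mathcal K). \tag{11}
$$

*Proof.* Let $\pi$ and $\pi'$ be stationary at $x,x'\in\mathcal K$, respectively. Parametrize the segment from $(x,\pi)$ to $(x',\pi')$ by $s\in[0,1]$. By Lemma 3.1 and convexity, (8) and (9) hold along it.

Let $G(s)$ be the value of (7) at the point with parameter $s$, for $\dot\pi=\pi'-\pi$. Stationarity gives $G(0+)\le0\le G(1-)$. Each $\zeta_j$ is concave and piecewise affine in $s$. Its slope can drop only where $\pi_j=\Pi_{j-1}$, and there $q_j(y)\ge0$. So every jump of $G$ is nonpositive. Between the finitely many breakpoints, $G'=-\langle\dot w,x'-x+\dot w\rangle$. Integration gives

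$$
\|w(\pi')-w(\pi)\|^2\le\int_0^1\|\dot w\|^2\,ds\le-\langle w(\pi')-w(\pi),x'-x\rangle. \tag{12}
$$

Take first $x'=x$. Then $w(\pi')=w(\pi)$. Also, $G$ is nonincreasing, hence zero on $(0,1)$, so $\Phi(x,\pi')=\Phi(x,\pi)$. Thus all stationary points are maximizers and share the same $w$. The subdifferential formula for a maximum gives $\partial\psi_J(x)=\{-w(\pi)\}$. The Lipschitz property now follows from (12).

The choice $\pi=e_n$ gives the first inequality in (11). The second follows from (5) and $\Lambda(x,\pi)\le\sum_j\pi_j\max\{p_j(x),(p_j+q_j)(x)\}$. $\square$

For $j\in J$, the gradient may involve coordinate $j+1$ even when $x_j=0$. An adversary can avoid revealing this coordinate by deciding whether $j\in J$ after seeing the query. Let

$$
\mu_j(x):=\max\{\Lambda((x_1,\dots,x_{j-1},0,\dots,0),\pi'):\ \pi'\in\mathcal P,\ \Pi'_{j-1}=1\},\qquad\mu_1:=-\infty .
$$

Both $\mu_j(x)$ and $b_j$ are determined by $J\cap\{1,\dots,j-1\}$ and $x_1,\dots,x_{j-1}$. Set $\eta:=1/2000$.

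**Proposition 3.3.** *Let $x\in\mathcal K$ satisfy $x_j\le\eta$, and suppose that, for this index $j$,*

$$
j\in J\iff j<n\ \text{ and }\ \mu_j(x)\le b_j-1.01. \tag{13}
$$

*Then $\nabla\psi_J(x)$ is supported on $\{1,\dots,j\}$. Moreover, $\psi_J(x)$ and $\nabla\psi_J(x)$ are determined by $J\cap\{1,\dots,j\}$ and $x_1,\dots,x_j$.*

*Proof.* There is nothing to prove for $j=n$, so let $j<n$.

Suppose that $j\in J$. We show that $\pi=e_j$ is stationary. Here $y=x+e_j$, so $p_j(y)\ge b_j-0.978=b_{j+1}$ and $q_j(y)\le0.03$. For $\pi'\in\mathcal P$, let $\pi'_{<j}$ be $\pi'$ with its entries from $j$ onward set to zero. In the direction $\pi'-e_j$, expression (7) equals

$$
\Lambda(y,\pi'_{<j})+\Pi'_{j-1}[q_j(y)-p_j(y)]+\sum_{l>j}\pi'_l[(p_l+q_l)(y)-p_j(y)].
$$

The function $\Lambda$ is nonincreasing in each coordinate of its first argument and positively homogeneous in its second. By (13), the first two terms therefore sum to at most $\Pi'_{j-1}(-1.01+0.03+0.978)\le0$. The last sum is nonpositive, because $(p_l+q_l)(y)\le b_{j+1}$ for $l>j$. Proposition 3.2 gives $\psi_J(x)=p_j(x)-1/2$ and $\nabla\psi_J(x)=-e_j$.

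Suppose now that $j\notin J$. It suffices to show that every maximizer $\pi$ has $\Pi_j=1$. Indeed, for such $\pi$, the identity $\zeta_j=0$ shows that $\Phi(x,\pi)$ and $w(\pi)$ involve only the first $j$ indices.

Assume that $\Pi_j<1$. Lemma 3.1 gives $y_j\ge1.3$, so $w_j\ge1.29$ and $\pi_j>0$. By (6), $w_l\le1.5-w_j\le0.21$ for $l<j$.

Let $\pi'$ attain $\mu_j(x)>b_j-1.01$, and consider the feasible direction $\pi'-e_j$. We have $\dot\zeta_l=0$ for $l\ge j$. For $l<j$, concavity and homogeneity give $\dot\zeta_l\ge\zeta_l(\pi')$. If $q_l(y)<0$, then $\pi_l<\Pi_{l-1}$ by (9), so $\dot\zeta_l=\pi'_l$. In all cases,

$$
\dot\zeta_lq_l(y)\ge\zeta_l(\pi')q_l(y)-0.0225\pi'_l .
$$

Stationarity therefore gives $\Lambda(y,\pi')-0.0225\le b_j-y_j$. On the other hand, $\rho_jw_j(\pi')\le0.04$, and so

$$
\Lambda(y,\pi')=\mu_j(x)-\sum_{l<j}\rho_lw_l(\pi')w_l(\pi)-\rho_jw_j(\pi')y_j>b_j-1.22-0.04y_j .
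$$

Together these give $0.96y_j<1.2425$, which contradicts $y_j\ge1.3$. $\square$

## 4 A lower bound for deterministic methods

A *deterministic $N$-call method* is given $\mathcal X$, $h$, $\Omega$, $L$, $R$, $\delta$ and $u_0$. It obtains $(\phi,\nabla\phi)$ at $N$ adaptively chosen points of $\Omega$ and then returns a point. All other computation is free. Let $\mathcal E_N(L,R,\delta)$ be the infimum, over such methods, of the worst error on problems satisfying H.1–H.3 and $d_0\le R$, in any finite dimension.

By scaling, $\mathcal E_N(L,R,\delta)=LR^2\mathcal E_N(1,1,\delta/R)$. In the next two subsections, we therefore take $L=1$ and $R=\sqrt N$, with $N\ge2$.

The construction uses the functions of Section 3 while the gradients are large compared with $\delta$. It then switches to affine pieces, which need no boundary.

### 4.1 The instances

Fix the absolute constants

$$
\lambda=1.0001,\qquad\kappa=2\cdot10^4,\qquad n=10^8,\qquad s=\frac1{0.99},\qquad\gamma=\frac{\eta}{32n}.
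$$

Let $M\ge0$ be the largest multiple of $n$ not exceeding $\gamma\min\{N,1/\delta\}$. Put $\underline\alpha=1/(4(n+N+1))$ and $\varepsilon=\eta\underline\alpha^2/2$.

Consider a rooted tree of depth $N+1$ in which every non-leaf has $K$ children of weight 1 and $K$ children of weight $2/3$. The space $\mathcal X$ has one coordinate for each non-root node $v$. Its inner product is $\sum_v\rho_vx_vx'_v$, where $\rho_v$ is the weight of $v$. With the convention $x_{\rm root}=2$, define the polytope

$$
P=\Big\{x\ge0:\ \sum_{v'\text{ child of }v}x_{v'}\le x_v\ \text{ for every non-leaf }v\Big\}.
$$

It has nonempty interior. Let $h$ be its indicator function, and let $\Omega=P+\delta\mathbb B$ and $u_0=0$.

Every $x\in\Omega$ has norm at most $2\sqrt{N+1}+\delta$. Choose $K\ge2(2\sqrt{N+1}+\delta)^2/\varepsilon^2$. Since the subtrees of different children are disjoint, the following holds.

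**(T)** For every $x\in\Omega$, every non-leaf and either weight, there is a child of that weight on whose whole subtree $|x_v|\le\varepsilon$.

Split the $N+1$ non-root nodes of a root-to-leaf path into consecutive blocks $i=1,\dots,m$. The first $M/n$ blocks are *long* and have $n$ nodes each. The others are *short* and have one node each. Call the path *proper* if every long block ends with a node of weight $2/3$, and every short block has weight 1.

Fix a proper path, and write $x^i$ for the coordinates of $x$ in block $i$. Let $B$ be $s^2$ times the total weight of the long blocks, and define $\xi>0$ by

$$
\xi^2=\frac{N-B}{N+1-M}.
$$

Since $0.68M\le B\le1.03M$ and $M\le N/2000$, we have $0.66\le\xi^2\le s^2$.

Starting from $\alpha_1=1/(4n)$, define $\phi_i$, $H_i$, $T_i$ and $\alpha_{i+1}:=\alpha_i-T_i\alpha_i^2$ as follows. For a long block, let $J_i$ be the set of its positions of weight 1, and let $b_{n+1}$ be the corresponding number from Section 3. Put

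$$
X^i(x)=\frac{x^i}{\lambda\alpha_i}+\frac\eta{2n}(n,n-1,\dots,1),
$$

$$
\phi_i(x)=\alpha_i+\lambda\alpha_i^2\,\psi_{J_i}(X^i(x)),\qquad H_i=\kappa\alpha_i^2,\qquad T_i=\kappa+1-\lambda b_{n+1}.
$$

For a short block, put

$$
\phi_i(x)=\alpha_i\Big(1-\frac{x^i}\xi\Big),\qquad H_i=\frac{\alpha_i^2}{\xi^2},\qquad T_i=\frac1{\xi^2}+\alpha_i .
$$

Finally, let $\phi=S(\phi_1,\dots,\phi_m)$, where

$$
S(u)=\max\Big\{\sum_i\Big(\omega_iu_i-\frac{H_i}2\omega_i^2\Big):\ \omega\ge0,\ \sum_i\omega_i\le1\Big\}. \tag{14}
$$

**Lemma 4.1.** *For every proper path, the $\alpha_i$ decrease and are at least $\underline\alpha$. For a long block, $\alpha_i\ge1/(4M)$. Moreover,*

$$
\frac1{\alpha_{m+1}}\le N-\frac M{2000}+O(\log N). \tag{15}
$$

*Proof.* By induction, $T_i$ lies between $1/2$ and twice the length of block $i$, and $T_i\alpha_i\le1/2$. Hence

$$
T_i\le\frac1{\alpha_{i+1}}-\frac1{\alpha_i}=\frac{T_i}{1-T_i\alpha_i}\le\min\{2T_i,\ T_i+2T_i^2\alpha_i\}.
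$$

This gives the first two assertions and $\alpha_i\le2/i$. Since the $T_i$ are bounded by an absolute constant, it also gives $1/\alpha_{m+1}\le\sum_iT_i+O(\log N)$.

For both types of index in Section 3,

$$
\lambda\Delta_j+s^2\rho_j\le1.9985 .
$$

In a long block, $T_i=\kappa+1+\lambda+\lambda\sum_j\Delta_j$, and $\kappa+1+\lambda\le0.0005n$. The long blocks therefore contribute at most $1.999M-B$ to $\sum_iT_i$.

Up to $O(\log N)$, the short blocks contribute

$$
\frac{(N+1-M)^2}{N-B}=N+B-2M+2+\frac{(B-M+1)^2}{N-B}\le N+B-2M+\frac{M^2}N+O(1).
$$

Here we used $|B-M|\le M/3$ and $N-B\ge N/2$. Adding the two contributions and using $M/N\le1/2000$ proves (15). $\square$

**Lemma 4.2.** *For every proper path, H.1–H.3 hold with $L=1$, $f_*=0$ and $d_0\le\sqrt N$. In addition, $X^i(\Omega)\subseteq\mathcal K$ for every long block.*

*Proof.* The coordinates of a point of $P$ are nonnegative and nonincreasing along the path. A displacement of norm at most $\delta$ changes each coordinate of $X^i$ by at most $2\delta/\alpha_i\le8M\delta\le\eta/(4n)$. The shift in the definition of $X^i$ absorbs these changes, so $X^i(\Omega)\subseteq\mathcal K$.

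By Proposition 3.2, each $\phi_i$ is convex and $G_i$-Lipschitz, and has an $L_i$-Lipschitz gradient on $\Omega$. Here $(L_i,G_i^2)=(1/\lambda,3\alpha_i^2/2)$ for long blocks and $(0,\alpha_i^2/\xi^2)$ for short ones. In both cases, $L_i+G_i^2/H_i\le1$.

The function $S$ is convex and nondecreasing. By the strong concavity in (14), it is differentiable, its gradient is the maximizer $\omega$, and

$$
S(u')\le S(u)+\sum_i\omega_i(u_i'-u_i)+\sum_i\frac{(u'_i-u_i)^2}{2H_i}.
$$

Thus $\phi$ is convex on $\mathcal X$ and differentiable at the points of $\Omega$. Since the blocks are disjoint, all $x,x'\in\Omega$ satisfy

$$
0\le\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\le\sum_i\frac{L_i+G_i^2/H_i}2\|(x'-x)^i\|^2\le\frac12\|x'-x\|^2 .
$$

By [16, Lemma 2.1], a differentiable function on an open convex set whose first-order remainder is at most $\|x'-x\|^2/2$ in absolute value has a 1-Lipschitz gradient. We apply this on the interior of $\Omega$ and extend it to $\Omega$ by continuity of $\nabla\phi$. This proves H.1, and H.2 holds by construction.

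Let $\bar x$ equal $s$ on the long blocks, $\xi$ on the short blocks, and 0 off the path. Then $\bar x\in P$ and $\|\bar x\|^2=N$. By (11) and the definition of the short blocks, $\phi_i(\bar x)\le0$ for all $i$. Hence $\phi(\bar x)=0$. Since $\phi\ge0$, the point $\bar x$ solves (2). $\square$

### 4.2 The resisting oracle

**Lemma 4.3.** *For every deterministic $N$-call method, there is a proper path for which its output $y$ satisfies $f(y)-f_*\ge\alpha_{m+1}$.*

*Proof.* We may assume that the output lies in $P$, and we treat it as query $N+1$. The path is extended by one node after each query.

Let $x$ be the current query, and suppose that the next node has position $j$ in block $i$. For a short block, we require weight 1. For a long block, we require the weight prescribed by (13) at $X^i(x)$. This rule uses only nodes already chosen. Property (T) supplies a child of the required weight, which we append to the path.

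Consider any proper completion of the path. The coordinates of $x$ at the new node and at all later nodes have absolute value at most $\varepsilon$. By (11) and $1/\xi\le2$,

$$
\phi_l(x)\le\alpha_{i+1}+2\alpha_i\varepsilon\qquad(l>i).
$$

We claim that

$$
\phi_i(x)-H_i\ge\alpha_{i+1}+2\alpha_i\varepsilon. \tag{16}
$$

For a long block, $X^i_n(x)\le X^i_j(x)\le\eta$. So (11) gives $\psi_{J_i}(X^i(x))\ge b_{n+1}$, and the left-hand side of (16) is at least $\alpha_{i+1}+\alpha_i^2$. For a short block, it is at least $\alpha_{i+1}+\alpha_i^3-2\alpha_i\varepsilon$. Both bounds imply (16), since $4\varepsilon\le\alpha_i^2$.

It follows that the maximizer in (14) has $\omega_l=0$ for $l>i$. Otherwise, moving a little weight from $l$ to $i$ would increase the objective.

Hence $\phi(x)$ and $\nabla\phi(x)$ are determined by $H_1,\dots,H_i$ and by the values and gradients of $\phi_1,\dots,\phi_i$ at $x$. These depend only on the nodes chosen so far. For the current long block, this is Proposition 3.3. For short blocks, note that $\xi$ is fixed once the long blocks are complete.

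All proper completions therefore give the same answer, which the oracle returns. The final path is consistent with every answer. At the last query, (14) and (16) give $\phi(y)\ge\phi_m(y)-H_m/2\ge\alpha_{m+1}$. $\square$

We can now state the main result.

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that the deterministic minimax error $\mathcal E_N=\mathcal E_N(L,R,\delta)$ satisfies (1) for all $N\ge2$, $L,R>0$ and $\delta\ge0$. Consequently, for fixed $L,R$ and any margins $\delta_N\ge0$,*

$$
\lim_{N\to\infty}\frac{N^2\mathcal E_N(L,R,\delta_N)}{LR^2}=1\quad\Longleftrightarrow\quad\lim_{N\to\infty}\frac{\delta_NN^{3/2}}R=\infty .
$$

*Proof.* The upper bound follows from Theorem 2.3 and the classical bound noted after it.

For the lower bound, take $L=1$ and $R=\sqrt N$. Lemmas 4.1–4.3 and the inequality $1/t\ge2-t$ for $t>0$ give

$$
\frac{N^2\mathcal E_N}{LR^2}\ge1+\frac M{2000N}-O\Big(\frac{\log N}N\Big).
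$$

It remains to observe that $M/N\ge\gamma\min\{1,1/(\delta N)\}-n/N$ and $1/(\delta N)=R/(\delta N^{3/2})$. $\square$

### 4.3 Conclusions

For the composite problems of [9], deterministic methods can asymptotically halve the classical bound exactly when the margin is of larger order than $RN^{-3/2}$. In that regime, the SA method does so without knowing the margin. At $\delta=0$, Theorem 4.4 also shows that the leading constant differs from the unconstrained one, which answers the qualitative part of the question in [4].

We have not determined the exact leading constant at or below the threshold, and the constant $c$ given by our proof is very small. The lower bound uses a dimension that is at least exponential in $N$, and it does not cover randomized methods.
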